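# The Value of Observation Without Prefix Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Rege (2026) proved that every no-reset interface to an autoregressive generator is a post-processing of one canonical experiment, and argued that richer observations start to matter only once the learner controls prefixes. We determine how much they matter without control. Let the vocabulary size be $K\ge3$ and the horizon be $H$. In the worst case, one rollout with full next-token distributions is worth
$$\Theta\big(K^{H-\sqrt{2H/(K-2)}}\big)$$
rollouts with generated-token probabilities. A KL-regularized outcome-reward post-training problem attains this rate, and a universal simulator shows that no problem exceeds it. For every pair of top-$k$ interfaces we find the exact coefficient of $\sqrt H$ in the exponent of the simulation cost. To that order, one more entry of the list costs as much as all the remaining entries. We also find the rate at which prefix control substitutes for observation.

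## 1 Introduction

A post-training algorithm sees its base model through an interface. Rege [16] classified such interfaces by prefix control and by prefix observation. Without control, every query is a fresh rollout from the root. The richest reply is then $\mathsf{PathFull}$, which lists the next-token distribution at each visited prefix. Rege proved that even $\mathsf{PathFull}$ can be exponentially weaker than local resets. That paper goes on to describe the no-reset interfaces as statistically equivalent, and observation as a boundary that appears only after control. Its collapse theorem, however, runs in one direction. We ask how far it can be strengthened toward an equivalence.

Consider a vocabulary of three tokens. A rollout with generated-token probabilities shows one of the three probabilities at each prefix it visits. To learn the other two, the learner needs a second rollout that arrives at the same prefix and leaves by a different token. Deep in the tree this is a rare coincidence. If the useful information is spread over many prefixes of a path, the coincidence must occur at all of them. A single $\mathsf{PathFull}$ reply needs no coincidence.

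| Available | To be simulated | Worst-case rollouts per reply |
|---|---|---|
| Generated-token probabilities | Full distributions | $\Theta\big(K^{H-\sqrt{2H/(K-2)}}\big)$ |
| Top-$k$ lists | Top-$k'$ lists, any $k'>k$ | $K^{H-(2+o(1))\sqrt{A_kH}}$ |
| Generated-token probabilities and $r$ steered queries | Full distributions | $K^{H-r/(K-2)\pm O(\sqrt H)}$ |

*Table 1. The rates proved here. The constant $A_k$ is the area of an explicit planar convex set.*

We proceed in three steps. First, we show that each additional entry of a top-$k$ list can reduce the cost of post-training from $K^{H-3\sqrt H}$ rollouts to $O(H\log H)$. The post-training gap that [16] obtains from control has exponential base below $K$, so this gap is larger. Second, we find the largest gap possible, by matching the construction with a simulator that works for every task. Third, we measure two resources that close the gap: prefix control and a short description of the generator.

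Section 2 fixes the model, and Sections 3–5 take these steps in order. All proofs are in the appendices.

## 2 Setup

### 2.1 Generators and rollout interfaces

We work at one prompt and omit it from the notation. Fix $\Sigma=\{1,\dots,K\}$ with $K\ge3$, and fix $\gamma\in(0,1/K)$. Let $\mathcal P$ be the set of distributions on $\Sigma$ whose entries are all at least $\gamma$. A generator assigns a distribution $M(\cdot\mid p)\in\mathcal P$ to each $p\in\Sigma^{<H}$. The witness families of [16] also have such a floor.

Write $M(p)$ for the probability that a rollout begins with $p$, and write $\lg$ for $\log_K$. Asymptotic statements refer to $H\to\infty$, with constants depending on $K$ and $\gamma$.

**Definition 1.** For $0\le k\le K-1$, a query to $\mathsf{Path}_k$ draws $Y\sim M$. With $\mu_t:=M(\cdot\mid Y_{<t})$, it returns $Y$ and, for every $t$, the number $\mu_t(Y_t)$ and the $k$ most likely tokens of $\mu_t$ with their probabilities. Ties go to the smaller token.

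Thus $\mathsf{Path}_0$ reports generated-token probabilities, and $\mathsf{Path}_{K-1}$ is equivalent to $\mathsf{PathFull}$. For $K=2$ these two are equivalent, which is why we take $K\ge3$.

### 2.2 Simulation cost

**Definition 2.** For $k<k'$, let $S_{k,k'}(q)$ be the least $n$ with the following property. Some algorithm makes at most $n$ queries to $\mathsf{Path}_k$ and, for every generator, its output is within total variation $1/10$ of $q$ independent $\mathsf{Path}_{k'}$ replies.

Any learner can be run on simulated replies. So $S_{k,k'}(q)$ bounds the advantage of the richer interface on every task, at a loss of $1/10$ in success probability and with no additional reward queries.

### 2.3 KL-regularized outcome-reward post-training

An instance is a pair $(M,z)$. The completion $z\in\Sigma^H$ has reward $R:=2\beta H\ln(1/\gamma)$, and all others have reward zero. The objective is
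$$J_\beta(\pi)=R\,\pi(z)-\beta\,\mathrm{KL}(\pi\|M).$$
A reward query returns the reward of a completion chosen by the learner.

The optimal value is $\beta\ln\big(1-M(z)+M(z)e^{R/\beta}\big)$, and $M(z)\ge\gamma^H$. Hence the point mass on $z$ has regret at most $\beta\gamma^H$ and value at least $R/2$. Every policy with $\pi(z)\le1/4$ therefore has regret at least $R/4$.

**Definition 3.** Fix a family of instances and a budget of generator queries.

- The family is *easy* if some learner with that budget and no reward queries has regret at most $\beta\gamma^H$ with probability at least $9/10$ on every instance.
- The family is *hard* if every adaptive learner with that budget and at most $K^H/4$ reward queries has regret at least $R/4$ with probability at least $2/3$ on some instance.

If a family is easy for $q$ queries to $\mathsf{Path}_{k'}$ and hard for $n$ queries to $\mathsf{Path}_k$, then $S_{k,k'}(q)>n$.

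## 3 Observation matters before control

Our witness family splits a message twice. It is shared among the prefixes of a path, and each share is then shared among pairs of tokens.

Fix $\ell<H$ and put $g:=H-\ell-1$. For $1\le t\le\ell+1$, the *nodes at level $t$* are the prefixes of length $g+t-1$. For $u\in\Sigma^g$ and $y\in\Sigma^\ell$, the *path* $(u,y)$ consists of the $\ell+1$ nodes $u,uy_1,\dots,uy$.

**Definition 4.** A shared-path generator has the following public parameters:

- next-token rules for the first $g$ steps;
- sets $U\subseteq\Sigma^g$ and $\mathcal Y\subseteq\Sigma^\ell$;
- a carrier set $B\subseteq\{k+1,\dots,K\}$ with $|B|\ge2$;
- centers $\nu_1,\dots,\nu_\ell\in\mathcal P$, with $\nu_{\ell+1}:=\nu_\ell$;
- a modulus $N\ge2$ and a small amplitude $\alpha>0$.

Given a message $\sigma:U\to\mathbb Z_N$, it is drawn as follows.

1. Give each node $p$ a share $s(p)\in\mathbb Z_N$. The shares are uniform subject to summing to $\sigma(u)$ along every path $(u,y)\in U\times\mathcal Y$.
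2. Independently at each node, draw digits $b_{ij}(p)\in\{0,\dots,N-1\}$ for $i<j$ in $B$. They are uniform subject to summing to $s(p)$ modulo $N$.
3. Number these pairs by $m(i,j)=1,2,\dots$, and let $\mathbf e_i$ be the unit vectors. At a node of level $t$, set
$$M(\cdot\mid p)=\nu_t+\alpha\sum_{i<j}b_{ij}(p)\,N^{-m(i,j)}(\mathbf e_i-\mathbf e_j).$$

The constraints in step 1 are feasible because each node of the last level lies on only one path.

The full distribution at a node determines its share. A learner that misses two carrier tokens $i,j$ misses the digit $b_{ij}$, which masks the share completely. One masked share on every path hides the message.

**Theorem 1.** *Let $0\le k\le K-2$ and let $H$ be large. Some family of post-training instances is easy for $O(H\log H)$ queries to $\mathsf{Path}_{k+1}$ and hard for $K^{H-3\sqrt H}$ queries to $\mathsf{Path}_k$. The successful learner needs the reported probabilities only to an additive accuracy independent of $H$.*

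Reachability plays no part in this gap. Every rollout enters the informative levels, and the weaker learner knows the exact probability of everything it generates.

## 4 The largest possible gap

Knowing the whole generator takes on the order of $K^H$ rollouts or more. Producing one correctly distributed $\mathsf{PathFull}$ reply is cheaper by a superpolynomial factor.

**Theorem 2.** *There is $c>0$ such that, uniformly over $1\le q\le e^{cH}$,*
$$S_{0,K-1}(q)=\Theta\Big(q\,K^{H-\sqrt{2H/(K-2)}}\Big).$$
*The upper bound holds for all $q\ge1$. The lower bound is witnessed by a post-training family that is easy for $q$ queries to $\mathsf{PathFull}$ and hard for $\Omega\big(qK^{H-\sqrt{2H/(K-2)}}\big)$ queries to $\mathsf{Path}_0$.*

A rough count explains the exponent. Take $K^{H-\ell}$ rollouts of a nearly uniform generator. A side branch $j$ levels below depth $H-\ell$ is visited with probability about $K^{-j}$, and a path needs $K-2$ side branches per level. So a path is fully revealed with probability about $K^{-(K-2)\ell^2/2}$. Among $K^H$ paths, the first such path appears when $(K-2)\ell^2/2\approx H$.

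For a general generator, the revealed paths form a heavily biased sample. The bias can be removed because a revealed path supplies exactly the numbers needed to compute its own probability of being revealed.

For $k\ge1$ the worst generator need not be nearly uniform. Moving mass onto the top $k$ tokens makes the generated token more likely to repeat what the list already shows. It also lowers the entropy, so that rollouts meet more often. Define
$$h(\mu):=\sum_a\mu(a)\lg\frac1{\mu(a)},\qquad d_k(\mu):=K-2-k+\mu(\text{top $k$ tokens of }\mu).$$
The second quantity is the expected number of side branches needed at a prefix. The balance between the two effects is governed by the region
$$\Omega_k:=\big\{(a,b)\in[0,\infty)^2:\ a\,h(\mu)+b\,d_k(\mu)\le1\text{ for all }\mu\in\mathcal P\big\},\qquad A_k:=\operatorname{area}(\Omega_k).$$

**Theorem 3.** *Let $0\le k<k'\le K-1$ and $\log q=o(\sqrt H)$. Then*
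$$\lg S_{k,k'}(q)=H-(2+o(1))\sqrt{A_kH}.$$
*For $k'=K-1$, the lower bound is witnessed by a post-training family that is easy for one query to $\mathsf{PathFull}$.*

The answer does not depend on $k'$. To be sure which token ranks $(k+1)$st, a simulator must see essentially all of them. Comparing $\Omega_k$ with triangles gives $A_0=1/(2(K-2))$ and
$$\frac1{2(K-1-k)}\le A_k\le\frac1{2(K-2-k+k/K)}.$$

## 5 What closes the gap

A *steered query* names any prefix in $\Sigma^{\le H}$. The generator completes it and returns the completion with the probabilities of all its $H$ tokens. This combines unrestricted prefix control with the observations of $\mathsf{Path}_0$.

One rollout and $(K-2)H$ steered queries simulate $\mathsf{PathFull}$ exactly, by naming $K-2$ siblings at every step. These queries are all one-token extensions of visited prefixes, so local control already collapses the hierarchy. With less control, each $K-2$ steered queries save a factor of about $K$.

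**Theorem 4.** *Let $S(r)$ be the least number of $\mathsf{Path}_0$ queries that, together with $r$ steered queries, simulate one $\mathsf{PathFull}$ reply within total variation $1/10$. Uniformly over $0\le r\le(K-2)H$,*
$$\lg\big(1+S(r)\big)=H-\frac r{K-2}\pm O(\sqrt H).$$
*Whenever the lower bound is nontrivial, a post-training family witnesses it.*

Our hard generators have exponentially long descriptions, and this is necessary. Below the ceiling of Theorem 2, the worst-case rate equals the description length up to a factor $O(H^2)$.

**Theorem 5.**

*(a) If $M$ lies in a known finite class $\mathcal F$, then $O(q\ln(2|\mathcal F|))$ queries to $\mathsf{Path}_0$ simulate $q$ replies of $\mathsf{PathFull}$ within total variation $1/10$.*

*(b) There is $c>0$ such that, for $1\le n\le cK^{H-\sqrt{2H/(K-2)}}$, some family of $\exp(O(nH^2))$ instances is easy for one query to $\mathsf{PathFull}$ and hard for $n$ queries to $\mathsf{Path}_0$.*

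## 6 Related work

The interfaces and the objective are those of Rege [16], whose collapse theorem and reachability bound are consistent with our results. What fails is the broader conclusion that observation matters only after control. The lower bounds there, and those of Foster, Mhammedi and Rohatgi [4], come from regions that the base model rarely reaches.

The advantage of probabilities over bare samples is well known in distribution testing, through the dual model of Canonne and Rubinfeld [2] and the probability-revealing samples of Onak and Sun [13]. Our weakest interface already gives probability-revealing samples, so our separations lie above that one.

Closest in its comparison of interfaces is the work of Liu, Wei and Zimmert [10] on reverse-KL distillation with a finite student class. On teacher trajectories, under a likelihood-ratio bound, they find the same minimax rate for sampled-action and full feedback. On student trajectories they prove a gap of at most the order of the number of actions. Theorem 5(a) is an elementary counterpart of their first finding. Theorem 2 gives the gap on teacher trajectories when the task is unrestricted. With prefix control, Price, Tian, Xun and Zhu [15] obtain polynomial bounds for distance estimation from either samples or logits. Morris et al. [12] and Carlini et al. [3] recover full next-token distributions from restricted replies by using logit bias at a chosen prefix.

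Several of our tools are classical. Step 1 of Definition 4 is additive secret sharing along a formula, as in Benaloh and Leichter [1]. The pairwise perturbation is a switching component from discrete tomography, an idea going back to Lorentz [11]. The square-root correction has the same origin as the one in the height of random PATRICIA tries, found by Pittel and Rubin [14]. The simulator uses the inverse-probability weights of Horvitz and Thompson [7], and Definition 2 is a form of Le Cam's deficiency [9].

## 7 Conclusion

The no-reset interfaces form a strict hierarchy, and every step is worth $K^{H-\Theta(\sqrt H)}$ rollouts in the worst case. Prefix control removes this hierarchy at a cost linear in the horizon. The examples are worst-case constructions, and Theorem 5 limits the effect for compactly described models. One question remains. For $k'<K-1$, we have the exact coefficient of $\sqrt H$ for simulation, but only its order of magnitude for post-training.

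## A Proofs for Section 3

### A.1 Conventions and decoding

Centers always come from a finite set that does not depend on $H$. Each center $\nu$ has nonincreasing entries greater than $\gamma$, with $\nu(k)>\nu(k+1)$ if $k\ge1$.

Given $\delta\in(0,1]$, put $\alpha:=c_0\delta$. Choose the constant $c_0$ so small that any distribution within $\alpha$ of a center in every entry has three properties:

- it lies in $\mathcal P$;
- it keeps all strict inequalities between the entries of the center;
- it is within a factor $K^{\pm\delta}$ of the center in every entry.

Definition 4 moves each entry by less than $\alpha\sum_{m\ge1}(N-1)N^{-m}=\alpha$. In particular, the top-$k$ list at a node does not depend on the digits.

For $i\in B$, the entry $M(i\mid p)$ determines every digit whose pair contains $i$. Indeed, if two assignments of these digits differ, their most significant difference contributes at least $\alpha N^{-m}$ in absolute value, and the finitely many later ones together contribute less. Hence a $\mathsf{PathFull}$ reply whose path $(u,y)$ lies in $U\times\mathcal Y$ determines $\sigma(u)$.

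### A.2 Hiding the message

A prefix is *visited* if some returned completion begins with it. A node $p$ is *exposed* if $pa$ is visited for all but at most one $a\in B$. A transcript is *safe* if every path in $U\times\mathcal Y$ contains an unexposed node.

**Lemma 1.** *Fix a deterministic adaptive algorithm that uses $\mathsf{Path}_k$ and steered queries. The probability of any given safe transcript, averaged over Definition 4, does not depend on $\sigma$.*

*Proof.* For a transcript $\tau$ consistent with the algorithm,
$$\Pr\nolimits_M(\tau)=\prod_{p\in\Sigma^{<H}}F_p\big(M(\cdot\mid p)\big).\tag{1}$$
Here $F_p$ is the product of the probabilities of the tokens sampled at $p$ and the indicators that the values reported at $p$ are correct. The factors above level 1 are fixed. At a node $p$, the factor depends only on the entries $M(a\mid p)$ with $pa$ visited.

Let $\bar F_p(s)$ be the mean of this factor given $s(p)=s$. Suppose $p$ is unexposed, and take $i<j$ in $B$ with $pi$ and $pj$ unvisited. Then $F_p$ does not involve $b_{ij}(p)$, and the other digits are independent and uniform whatever the share is. So $\bar F_p$ is constant.

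Up to a fixed factor, the probability of $\tau$ is the average of $\prod_p\bar F_p(s(p))$ over the share assignments valid for $\sigma$. Take another message $\sigma'$. For each $u\in U$, add $\sigma'(u)-\sigma(u)$ to the share of every unexposed node that extends or equals $u$ and has no unexposed node above it.

By safety, each path in $U\times\mathcal Y$ contains exactly one such node. This map is therefore a bijection between the assignments valid for $\sigma$ and those valid for $\sigma'$. It preserves the product. ∎

Given messages $(\sigma_z)_{z\in\Sigma^H}$, the *associated family* consists of all $(M,z)$ such that $M$ can be drawn from $\sigma_z$.

**Lemma 2.** *Suppose a budget produces a safe transcript with probability $1-o(1)$, uniformly over algorithms and over generators of the associated family. Then the family is hard for that budget when $H$ is large.*

*Proof.* Draw $z$ uniformly, draw $M$ from $\sigma_z$, and fix the learner's seed. Consider the run in which every reward query is answered by zero, and let $\tau$ be its generator transcript. Let $Z(\tau)$ contain the completions whose reward it queries and those to which its output gives mass above $1/4$. Then $|Z(\tau)|\le K^H/4+3$.

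If $z\notin Z(\tau)$, the true run with the same generator randomness is identical, and its regret is at least $R/4$. By Lemma 1, $z$ is uniform given any safe $\tau$. Hence $\Pr(z\in Z(\tau))\le1/4+o(1)\le1/3$. Average over the seed, and then fix an instance on which the learner does no better than average. ∎

### A.3 Few side branches are visited

For $t\le\ell$, a *branch* of the path $(u,y)$ at level $t$ is a prefix $uy_{<t}a$ with $a\ne y_t$. Its *weight* is
$$X_t(y):=\sum_{s<t}\lg\frac1{\nu_s(y_s)}.$$
Put $\Lambda:=H+K\ell+K\delta\ell^2$.

**Lemma 3.** *Let $M$ be any generator whose distributions at each level $t$ are within a factor $K^{\pm\delta}$ of $\nu_t$. Suppose $nM(u)\le1$ for all $u\in U$, and draw $n$ independent rollouts. With probability at least $1-(2/K)^{K\ell}$, the visited branches of every path in $U\times\Sigma^\ell$ have total weight less than $\Lambda$.*

*Proof.* The branches of one path have disjoint subtrees, so distinct branches need distinct rollouts. A set $E$ of them is therefore entirely visited with probability at most $\prod_{v\in E}nM(v)$.

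A branch $v$ at level $t$ has $nM(v)\le K^{-X_t(y)+\delta\ell}$, and $|E|\le K\ell$. If $E$ has weight at least $\Lambda$, the product is at most $K^{-H-K\ell}$. There are at most $K^H2^{K\ell}$ choices of the path and of $E$. ∎

Define
$$f(a):=|B|-1-\mathbb 1\{a\in B\},\qquad\Phi(y):=\sum_{t\le\ell}f(y_t)X_t(y).$$
If the node $uy_{<t}$ is exposed, at least $f(y_t)$ branches at level $t$ are visited. So a fully exposed path has visited weight at least $\Phi(y)$. Lemmas 2 and 3 give the following.

**Corollary 1.** *Suppose $\ell\to\infty$, $nM(u)\le1$ on $U$, and $\Phi\ge\Lambda$ on $\mathcal Y$. Then the associated family is hard for $n$ queries to $\mathsf{Path}_k$.*

### A.4 Typical paths

**Lemma 4.** *Let $a_t,b_t\in[0,C]$, for $t\le\ell$, be adapted to a filtration. Let $\bar a_t,\bar b_t$ be their conditional means given time $t-1$. Then*
$$\Pr\Big(\Big|\sum_{s<t}a_sb_t-\sum_{s<t}\bar a_s\bar b_t\Big|>\varepsilon\ell^2\Big)\le4\exp\big(-\varepsilon^2\ell/(18C^4)\big).$$

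*Proof.* The difference equals
$$\sum_tb_t\sum_{s<t}(a_s-\bar a_s)+\sum_s\bar a_s\sum_{t>s}(b_t-\bar b_t).$$
If all partial sums of both martingales are at most $x$ in absolute value, this is at most $3C\ell x$ in absolute value. By the maximal Azuma–Hoeffding inequality [8], each martingale violates that condition with probability at most $2e^{-x^2/(2C^2\ell)}$. Take $x=\varepsilon\ell/(3C)$. ∎

Let $y$ be the next $\ell$ tokens of a rollout after any $u\in\Sigma^g$, and let $\delta$ be constant. Apply Lemma 4 with $a_t=\lg(1/\nu_t(y_t))$, $b_t=f(y_t)$ and $\varepsilon=\delta$. The conditional means are within $O(\delta)$ of $h(\nu_t)$ and $|B|-1-\nu_t(B)$. So with probability $1-o(1)$, uniformly over $u$ and over generators within a factor $K^{\pm\delta}$ of the centers,
$$\Phi(y)\ge\sum_{s<t}h(\nu_s)\big(|B|-1-\nu_t(B)\big)-O(\delta\ell^2).\tag{2}$$

### A.5 Proof of Theorem 1

Take $B=\{k+1,k+2\}$, $N=K$ and $\ell=\lfloor3\sqrt H\rfloor-1$. Make the first $g$ tokens uniform and let $U=\Sigma^g$.

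Use one center $\nu$ at all levels. Choose it strictly decreasing and so close to uniform that $h(\nu)(1-\nu(B))\ge0.3$. This is possible because the value at the uniform distribution is $1-2/K\ge1/3$.

The sum in (2) is then at least $(1.35-o(1))H$, while $\Lambda\le(1+9K\delta+o(1))H$. Fix a small constant $\delta$ and let $\mathcal Y:=\{y:\Phi(y)\ge\Lambda\}$. After any $u$, a rollout continues in $\mathcal Y$ with probability $1-o(1)$.

Choose $\iota:\Sigma^g\to\{1,\dots,H\}$ taking each value on at least a $1/(2H)$ fraction of strings. Identify $\Sigma$ with $\mathbb Z_K$ and set $\sigma_z(u):=z_{\iota(u)}$. By Corollary 1, the family is hard for $K^g\ge K^{H-3\sqrt H}$ queries to $\mathsf{Path}_k$.

At each node, a $\mathsf{Path}_{k+1}$ reply shows $M(k+1\mid p)=\nu(k+1)+\alpha s(p)/K$. Accuracy $\alpha/(3K)$ suffices to read the share. So for each $i$, a reply reveals $z_i$ with probability at least $1/(4H)$. After $\lceil4H\ln(10H)\rceil$ replies, the learner knows $z$ with probability at least $9/10$, and it outputs the point mass on $z$. ∎

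## B Proofs for Section 4

### B.1 The simulator

Fix $k\le K-2$ and an integer $\ell=\Theta(\sqrt H)$. Set
$$n:=100\,q\,K^{H-\ell},\qquad\kappa:=K^{3\ell-H}.$$
Call $p\in\Sigma^{<H}$ *light* if $nM(p)<H^2$, and *heavy* otherwise.

The simulator starts with a batch of $\mathrm{Poisson}(n)$ rollouts. The numbers of copies of the different completions in the batch are independent Poisson variables.

Given a completion $y$, call a token *missing at step $t$* if it is neither $y_t$ nor among the top $k$ tokens at $y_{<t}$. Let $I_y$ be the indicator of the following event: at every step with $y_{<t}$ light, the batch visits $y_{<t}a$ for all but at most one missing token $a$. Put $\psi(y):=\mathbb E I_y$.

The prefixes $y_{<t}a$ in this event have disjoint subtrees. They are therefore visited independently, with probabilities $1-e^{-nM(y_{<t}a)}$. In particular, $\psi(y)$ can be computed from the next-token distributions along $y$.

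**Algorithm 1 (simulating $q$ replies of $\mathsf{PathFull}$).**

1. Draw the batch.
2. Draw a fresh rollout $Y$ and evaluate $I_Y$. If $I_Y=0$, discard $Y$.
3. Otherwise reconstruct $\mu_1,\dots,\mu_H$ from this reply and the batch, and compute $\psi(Y)$.
4. If $\psi(Y)\ge\kappa$, output $(Y,\mu_1,\dots,\mu_H)$ with probability $\kappa/\psi(Y)$.
5. Repeat steps 2–4 until there are $q$ outputs. Abort if a reconstruction fails or if more than $3n$ queries would be needed in total.

**Lemma 5.** *If $\Pr_{Y\sim M}(\psi(Y)<\kappa)\le1/(20q)$, then Algorithm 1 has total variation error at most $1/20+o(1)$, uniformly in $M$ and $q$.*

*Proof.* The batch visits all children of all heavy prefixes, except with probability at most $K^{H+1}e^{-\gamma H^2}=o(1)$. When it does, $I_Y=1$ implies that at least $K-1$ entries of each $\mu_t$ are known, so step 3 succeeds. We may thus analyze an ideal version in which step 3 always succeeds. We postpone the query cap to the end.

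Let $G:=\{y:\psi(y)\ge\kappa\}$ and
$$W:=\sum_{y\in G}\frac{M(y)I_y}{\psi(y)}.$$
Given a batch with $W>0$, the outputs are independent, and each equals $y\in G$ with probability $M(y)I_y/(\psi(y)W)$. Count $W=0$ as failure.

Call a completion light if it has a light prefix, and group the light completions by their shortest light prefix $v$. Let $W_v$ be the contribution of that group to $W$. It depends only on the batch below $v$. These subtrees are disjoint, so the $W_v$ are independent. Moreover,
$$0\le W_v\le M(v)/\kappa\le\eta:=H^2/(n\kappa).$$
The other completions contribute a constant, and $\mathbb EW=M(G)\le1$.

Fix $\mathbf y=(y^1,\dots,y^q)\in G^q$, with $L(\mathbf y)$ light entries. Let $F$ be the event that $I_{y^j}=1$ for all $j$. Increasing events in independent variables are positively correlated [6], so $\Pr(F)\ge\prod_j\psi(y^j)$. The event $F$ involves at most $L(\mathbf y)$ groups, so $\mathbb E[W\mid F]\le1+\eta L(\mathbf y)$. By Jensen's inequality, the output is $\mathbf y$ with probability
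$$\prod_j\frac{M(y^j)}{\psi(y^j)}\cdot\Pr(F)\,\mathbb E[W^{-q}\mid F]\ \ge\ M^{\otimes q}(\mathbf y)\big(1+\eta L(\mathbf y)\big)^{-q}\ \ge\ M^{\otimes q}(\mathbf y)\big(1-q\eta L(\mathbf y)\big).$$

The light completions have total mass at most $K^HH^2/n$. Summing the deficits over $\mathbf y$ bounds the total variation error by
$$q\,M(G^c)+q^2\eta\,\frac{K^HH^2}{n}\le\frac1{20}+H^4K^{-\ell}.$$

It remains to check the cap. We have $\operatorname{Var}W\le\eta\sum_v\mathbb EW_v\le\eta=o(1)$ and $\mathbb EW\ge0.95$. So $W\ge1/2$ with probability $1-o(1)$. In that case the expected number of fresh rollouts is $q/(\kappa W)\le2qK^{H-3\ell}=o(n)$. The batch has size at most $2n$ with probability $1-o(1)$. The cap therefore adds $o(1)$ to the error. ∎

We next bound $\psi(Y)$ from below. The process $K^{-t}/M(Y_{\le t})$ is a nonnegative martingale of mean one. By the maximal inequality, except with probability $1/(100q)$,
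$$nM(Y_{\le t})\ge K^{H-\ell-t}\quad\text{for all }t.\tag{3}$$
Under (3), $Y$ has at most $\ell+2\lg H\le2\ell$ light prefixes.

Let $f_t$ be the number of missing tokens at step $t$, minus one. Each child of $Y_{<t}$ is visited with probability at least $(\gamma/2)\min\{1,nM(Y_{<t})\}$. Hence (3) implies
$$\lg\frac1{\psi(Y)}\le C_1\ell+\sum_{t>H-\ell}f_t\Big(\lg\frac1{nM(Y_{<t})}\Big)_+,\qquad C_1:=2K\lg\frac2\gamma.\tag{4}$$
To apply Lemma 5, we need the right side to be at most $H-3\ell$.

### B.2 Proof of Theorem 2

Write $\ell_0:=\sqrt{2H/(K-2)}$.

*Upper bound.* For $k=0$ we have $f_t=K-2$. By (3), the sum in (4) is at most $(K-2)\ell^2/2$. Take $\ell=\lfloor\ell_0-C_1-3\rfloor$. Then
$$H-\frac{(K-2)\ell^2}2=\frac{K-2}2(\ell_0-\ell)(\ell_0+\ell)\ge(C_1+3)\ell.$$
So $\psi(Y)\ge\kappa$ whenever (3) holds. Lemma 5 gives $S_{0,K-1}(q)\le3n=O(qK^{H-\ell_0})$.

*Lower bound.* Use Definition 4 with $B=\Sigma$, uniform centers, $\delta=1/\ell$, $\mathcal Y=\Sigma^\ell$ and $N=K^H$. Identify $\Sigma^H$ with $\mathbb Z_N$ and let $\sigma_z\equiv z$. Here
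$$\Phi\equiv(K-2)\ell(\ell-1)/2,\qquad\Lambda=H+2K\ell.$$
Take the least $\ell$ with $\Phi\ge\Lambda$. It satisfies $\ell=\ell_0+O(1)$.

The factor $q$ comes from the first $g$ steps. Fix a nonuniform $\theta\in\mathcal P$, let $\lambda:=\min\{1,4/q\}$, and give $u\in\Sigma^g$ the mass
$$M(u)=\lambda K^{-g}+(1-\lambda)\theta^{\otimes g}(u).$$
The resulting next-token rules are mixtures of $\theta$ and the uniform distribution, so they lie in $\mathcal P$.

Let $U:=\{u:\theta^{\otimes g}(u)\le\lambda K^{-g}\}$ and $\rho:=\sum_a\sqrt{\theta(a)/K}<1$. By Markov's inequality applied to $\sqrt{K^g\theta^{\otimes g}(u)}$, the fraction of strings outside $U$ is at most $\rho^g/\sqrt\lambda$. This is $o(1)$ for $q\le e^{cH}$ and small $c$.

A rollout therefore enters $U$ with probability at least $(1-o(1))\lambda$. Among $q$ replies of $\mathsf{PathFull}$, one does so and reveals $z$ with probability at least $1-e^{-4}-o(1)\ge9/10$.

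On the other hand, $M(u)\le8K^{-g}/q$ on $U$. By Corollary 1, the family is hard for $\lfloor qK^g/8\rfloor=\Omega(qK^{H-\ell_0})$ queries to $\mathsf{Path}_0$. ∎

### B.3 The extremal sequence of centers

We use the planar Wulff inequality, a consequence of the Brunn–Minkowski inequality [5]. If $E$ is a simple polygon with outer unit normals $\mathbf n_e$, and $Q$ is a convex body, then
$$\sum_{\text{edges }e}|e|\max_{x\in Q}\langle x,\mathbf n_e\rangle\ge2\sqrt{\operatorname{area}(E)\operatorname{area}(Q)}.$$

Call $\nu$ *two-level* if $\nu(1)=\dots=\nu(k)>\nu(k+1)=\dots=\nu(K)>\gamma$. For $k=0$ this means that $\nu$ is uniform. For $\mu_1,\dots,\mu_\ell\in\mathcal P$, write
$$D:=\sum_{s<t}h(\mu_s)\,d_k(\mu_t).$$

**Lemma 6.** *Let $k\le K-2$.*

*(a) Every sequence has $D\le\ell^2/(4A_k)$.*

*(b) For each $\varepsilon\in(0,1)$ there is a finite set of two-level distributions such that, for all large $\ell$, some sequence from it has $D\ge(1-\varepsilon)\ell^2/(4A_k)$.*

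*Proof.* Both $h$ and $d_k$ are continuous and bounded away from zero on $\mathcal P$. Start at $(\sum_td_k(\mu_t),0)$ and take the steps $(-d_k(\mu_t),h(\mu_t))$ in order. The region between this curve and the axes has area
$$D+\tfrac12\sum_th(\mu_t)d_k(\mu_t).$$

(a) Reflect this region in both axes to get $E$. Reflect $\Omega_k$ likewise to get a convex body $Q$ of area $4A_k$. Each of the $4\ell$ edges of $E$ contributes
$$\max_{(a,b)\in\Omega_k}\big(a\,h(\mu_t)+b\,d_k(\mu_t)\big)\le1$$
to the Wulff sum. Hence $4\ell\ge2\sqrt{4D\cdot4A_k}$, which is the claim.

(b) Averaging a distribution separately over its top $k$ tokens and over the others preserves $d_k$ and does not decrease $h$. After sorting, the result is a limit of two-level distributions. By compactness, there is a finite two-level set $\mathcal P'$ such that every $\mu\in\mathcal P$ has some $\nu\in\mathcal P'$ with
$$h(\nu)\ge(1-\varepsilon/4)h(\mu),\qquad d_k(\nu)\ge(1-\varepsilon/4)d_k(\mu).$$
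Define the polygon $\Omega'$ like $\Omega_k$, with $\mathcal P'$ in place of $\mathcal P$. Then $(1-\varepsilon/4)\Omega'\subseteq\Omega_k$, so its area $A'$ is at most $A_k/(1-\varepsilon/2)$.

Traverse the outer boundary of $\Omega'$ from the first axis to the second. Its $i$th edge lies on a line $a\,h(\nu^i)+b\,d_k(\nu^i)=1$ with $\nu^i\in\mathcal P'$. The edge has displacement $\tau_i\,(-d_k(\nu^i),h(\nu^i))$ for some $\tau_i>0$. The triangle it spans with the origin has area $\tau_i/2$, so $\sum_i\tau_i=2A'$.

Use $\nu^i$ for $\ell\tau_i/(2A')$ consecutive steps. Before rounding these counts, the curve encloses $\Omega'$ scaled by $\ell/(2A')$, which has area $\ell^2/(4A')$. Rounding changes the area by $O_\varepsilon(\ell)$. Thus $D=\ell^2/(4A')+O_\varepsilon(\ell)$. ∎

### B.4 Proof of Theorem 3

Fix $\varepsilon\in(0,1)$. The quantity $S_{k,k'}(q)$ is nondecreasing in $k'$ and in $q$. It therefore suffices to bound $S_{k,K-1}(q)$ from above, to bound $S_{k,k+1}(1)$ from below, and to exhibit the post-training family.

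*Upper bound.* Run Algorithm 1 with $\ell=\lfloor(2-\varepsilon)\sqrt{A_kH}\rfloor$. Put $a_s:=\lg(1/\mu_s(Y_s))$. Under (3) we have $nM(Y_{\le H-\ell})\ge1$, so the sum in (4) is at most
$$\sum_{H-\ell<s<t\le H}a_sf_t.$$

The conditional means of $a_t$ and $f_t$ are $h(\mu_t)$ and $d_k(\mu_t)$. By Lemma 6(a), the corresponding sum of means is always at most $(1-\varepsilon/2)^2H$. By Lemma 4, the displayed sum is at most $(1-\varepsilon/2)H$ except with probability $e^{-\Omega_\varepsilon(\sqrt H)}\le1/(100q)$.

So $\psi(Y)\ge\kappa$ except with probability $1/(50q)$. Lemma 5 gives $\lg S_{k,K-1}(q)\le H-\ell+o(\sqrt H)$.

*The post-training family.* Now take $\ell=\lceil(2+\varepsilon)\sqrt{A_kH}\rceil$ and $B=\{k+1,\dots,K\}$. Make the first $g$ tokens uniform and let $U=\Sigma^g$. Lemma 6(b) supplies two-level centers with $D\ge(1+\varepsilon/2)H$. For these, $|B|-1-\nu_t(B)=d_k(\nu_t)$.

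Let $\mathcal Y:=\{y:\Phi(y)\ge(1+\varepsilon/3)H\}$. Choose a constant $\delta$ so small that $\Lambda\le(1+\varepsilon/6)H$ and, by (2), a rollout continues in $\mathcal Y$ with probability $1-o(1)$. With $N=K^H$ and $\sigma_z\equiv z$, the associated family is easy for one $\mathsf{PathFull}$ query. By Corollary 1 it is hard for $K^g$ queries to $\mathsf{Path}_k$.

*Lower bound for one more entry.* Keep these values of $\ell$, $B$, $\delta$ and $\mathcal Y$, the centers, and the uniform first steps. We change only the perturbation.

Let $T:=\lceil\sqrt\ell\rceil$. Independently at each node $p$, draw $w_p$ uniformly from the nonnegative integer vectors indexed by $B$ with sum $T$. At level $t$, leave the top $k$ entries of $\nu_t$ unchanged and set
$$M(a\mid p)=\nu_t(a)+\alpha\Big(\frac1{|B|}-\frac{w_p(a)}T\Big),\qquad a\in B.$$

Call $p$ *marked* if some entry of $w_p$ is zero. Since $\nu_t$ is constant on $B$, the $(k+1)$st largest probability shows whether $p$ is marked. A given entry is zero with probability $(|B|-1)/(T+|B|-1)$. So a node is marked with probability $O(1/T)$, independently of whether a rollout reaches it.

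Consequently, with probability $1-o(1)$ over $M$ and the rollout, a true $\mathsf{Path}_{k+1}$ reply has the following properties:

1. Its path lies in $\Sigma^g\times\mathcal Y$.
2. It reports at most $\ell^{2/3}$ of its nodes as marked.
3. Every other node on its path is unmarked.

Suppose a simulator uses $K^g$ queries to $\mathsf{Path}_k$ and has error at most $1/10$. Its output then has all three properties with probability at least $9/10-o(1)$.

Each level contributes at most $K\ell\lg(1/\gamma)$ to $\Phi$, and $\Phi-\Lambda\ge\varepsilon H/6$ on $\mathcal Y$. By Lemma 3, with probability $1-o(1)$, every path in $\Sigma^g\times\mathcal Y$ therefore has $\Omega_\varepsilon(\ell)$ unexposed nodes. Condition on such a transcript and on the simulator's seed. This fixes the output. If properties 1 and 2 hold, then property 3 requires $\Omega_\varepsilon(\ell)$ specified unexposed nodes to be unmarked.

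By the factorization (1), the vectors $w_p$ remain independent under this conditioning. At an unexposed node, take $i,j\in B$ with $pi$ and $pj$ unvisited. The likelihood does not depend on how the sum $w_p(i)+w_p(j)$ is split. Given the entries outside $\{i,j\}$, the entry $w_p(i)$ is thus uniform on $\{0,\dots,w_p(i)+w_p(j)\}$. The node is marked with conditional probability at least $1/(T+1)$.

Property 3 therefore has conditional probability at most $(1-1/(T+1))^{\Omega_\varepsilon(\ell)}=o(1)$, a contradiction. Hence $S_{k,k+1}(1)>K^{H-\ell-1}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

*Upper bound.* Let $j:=\lfloor r/(K-2)\rfloor$ and draw one rollout $Y$. At each of its last $j$ steps, steer to $K-2$ siblings. This determines $\mu_t$ for $t>H-j$.

By the martingale inequality used for (3), with probability at least $19/20$ we have $M(Y_{\le t})\ge K^{-t}/20$ for all $t$. In that case, each of the at most $KH$ children of the prefixes $Y_{<t}$ with $t\le H-j$ has mass at least $\gamma K^{-(H-j)}/20$. A further $O(K^{H-j}\log H)$ rollouts visit all of them with probability at least $19/20$. The true $\mathsf{PathFull}$ reply for $Y$ is thus recovered with probability at least $9/10$.

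*Lower bound.* Let $j:=\lceil r/(K-2)\rceil$ and $\ell:=j+\lceil C\sqrt H\rceil$, for a large constant $C$. If $\ell\ge H$, the bound is trivial.

Otherwise use Definition 4 with uniform first steps, uniform centers, $U=\Sigma^g$, $\mathcal Y=\Sigma^\ell$, $B=\Sigma$, $\delta=1/\ell$, $N=K^H$ and $\sigma_z\equiv z$. One $\mathsf{PathFull}$ reply reveals $z$. Also $\Lambda\le(2K+1)H$.

Give the learner $K^g$ queries to $\mathsf{Path}_0$ and $r$ steered queries. The root-start rollouts can be drawn in advance, so Lemma 3 applies to them however the learner adapts.

Suppose some path is fully exposed. Select $K-2$ of its visited branches at each level $t\le\ell$. Those at level $t$ have weight $t-1$. A steered completion passes through at most one selected branch, so root-start rollouts visit all but at most $(K-2)j$ of them. Even if the heaviest ones are removed, the remaining weight is at least
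$$(K-2)\sum_{t\le\ell-j}(t-1)\ge\Lambda$$
when $C$ is large. By Lemma 3, this has probability $o(1)$.

Lemma 2 now shows that the family is hard for this budget. Hence $S(r)>K^{H-\ell-1}$. ∎

### C.2 Proof of Theorem 5

(a) For $M'\in\mathcal F$, let $\rho(M')$ be the probability that a rollout of $M$ visits a prefix where $M$ and $M'$ differ. At the first such prefix, with probability at least $\gamma$, it generates a token whose reported probability refutes $M'$.

Take $\lceil(20q/\gamma)\ln(20|\mathcal F|)\rceil$ rollouts. By a union bound, with probability at least $19/20$, every $M'$ with $\rho(M')>1/(20q)$ is refuted. Choose any unrefuted $M'$ and generate $q$ full replies from it. A rollout of $M'$ can be coupled with one of $M$ until they reach a prefix where the generators differ, as in the reachability bound of [16]. The total error is at most $1/20+q/(20q)=1/10$.

(b) Use the lower-bound family of Section B.2, with uniform first steps and $U=\Sigma^g$. One $\mathsf{PathFull}$ reply always reveals $z$. The proof of Lemma 2 shows that, for $n\le K^g$, every learner has regret at least $R/4$ with probability at least $2/3$ on a random instance.

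That random generator can be drawn in another way. Give each node an independent uniform *label*, consisting of all its digits. Then overwrite one digit at each node of the last level so that the shares on its path sum to $z$. Generating $n$ rollouts reads, adaptively, the labels of at most $nH$ nodes. The joint law of $z$ and the rollouts is therefore unchanged if the labels are only $nH$-wise independent.

There are at most $K^H$ nodes and $K^{H\binom K2}$ possible labels. For each maximal prime-power factor of the latter number, take an independent random polynomial of degree less than $nH$ over a sufficiently large field of the same characteristic. A field of size $e^{O(H)}$ suffices. Evaluate the polynomial at distinct points assigned to the nodes, and project linearly onto a space whose size is that factor.

Together these values give $nH$-wise independent uniform labels from $\exp(O(nH^2))$ seeds. Including the choice of $z$, the resulting family has $\exp(O(nH^2))$ instances. Every learner has the same average failure probability on it as before, so it is hard for $n$ queries to $\mathsf{Path}_0$. ∎
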